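# How Much Curvature Do Random Feynman–Kac Labels Add? Exact Spectral Asymptotics for Supervised PINN Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Pointwise Feynman–Kac labels have been proposed as a preconditioner for physics-informed neural networks (PINNs), on the grounds that a data term of weight $\lambda$ turns the curvature operator $\mathcal L^*\mathcal L$ into $\mathcal L^*\mathcal L+\lambda I$. With $n$ random labels, the curvature is instead the random fourth-order operator $\mathcal L^*\mathcal L+\frac{\lambda}{n}\sum_i\delta_{x_i}$. We determine the bottom of its spectrum to leading order, with exact constants, for variable-coefficient elliptic operators on the torus in every dimension.

For the Laplacian in dimension $d\le3$, the $j$-th eigenvalue, $j=o(n)$, saturates at $\Gamma_d(n/\log(n/j))^{4/d}$, where $\Gamma_d$ is the constant of Rayleigh's clamped plate problem. For $d\ge4$ the labels are also screened, by an explicit amount, and randomizing the starting points of the Monte Carlo paths removes the screening. With $P$ Fourier features and $n=o(P\log P)$ labels, no weight keeps the condition number bounded. For $d\le3$ its best value is asymptotic to $c_d(P\log n/n)^{4/d}$.

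## 1 Introduction

PINNs solve a partial differential equation $\mathcal Lu=f$ by minimizing its squared residual (Raissi et al., 2019). Training is often slow. One identified cause is that the curvature of this loss is the fourth-order operator $\mathcal L^*\mathcal L$, whose spectrum is very widely spread (De Ryck et al., 2024; Rathore et al., 2024).

Tepakbong et al. (2026) propose a simple remedy. They estimate the solution at a few points by simulating the Feynman–Kac (FK) formula, and add the squared misfit to the loss. The resulting FK-PINNs solve several problems on which standard PINNs fail.

### 1.1 A Random-Operator Perspective on Supervision

Their operator-level explanation (Appendix B.3 of their paper) is a population computation, in which the label term contributes $\lambda I$. Their finite-sample bound assumes that the residual is well conditioned in the directions that the labels do not see. Their experiments label a random 2% of the collocation points. This leaves a basic question:

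> How much of $\lambda I$ do $n$ randomly placed labels actually deliver?

The answer is determined by the directions that the labels barely see. We study them by viewing the curvature as a random Schrödinger operator with a fourth-order kinetic term and point obstacles.

### 1.2 Holes and Screening as Limits to Preconditioning

An error can escape the labels in two ways.

First, it can hide where labels are scarce. Among $n$ random points there are holes of volume about $\log n/n$. The labels around such a hole pin both the error and its gradient, so the error behaves like a clamped plate.

Second, when $d\ge4$, it can dip sharply at each label at little cost in residual. This *screening* reduces the weight $\lambda$ to an effective weight that depends on the resolution of the model.

We prove that these two effects determine the bottom of the spectrum to leading order.

### 1.3 Contributions

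1. **Exact spectral asymptotics.** Theorem 3.3 gives one formula for the low eigenvalues in terms of the number of labels, their density and weight, the resolution and the diffusion matrix.
2. **A remedy for screening.** Theorem 3.4 shows that locally averaged labels, which cost no extra trajectories, are unscreened in every dimension.
3. **The best attainable condition number.** Corollary 4.1 computes it for $d\le3$. It also shows, in every dimension, that bounded conditioning requires as many random labels as plain least squares.
4. **A method without the maximum principle.** The classical theory of random obstacles uses Brownian motion, which has no fourth-order counterpart. We replace it by thinning, a low-rank repair of the label set, and duality.

## 2 Background and Problem Setup

### 2.1 PDE Setting and Function Spaces

On $\mathbb T=\mathbb R^d/\mathbb Z^d$, consider
$$\mathcal Lv=a:D^2v+b\cdot\nabla v-Vv,$$
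where $a$ is continuous, symmetric and positive definite, and $b,V$ are bounded. We write $\|\cdot\|$ for $L^2$ norms. We use the elliptic estimate (Gilbarg and Trudinger, 2001, Theorem 9.11)
$$\|D^2v\|\le C(\|\mathcal Lv\|+\|v\|).\tag{2.1}$$

Let $\mathcal V_K$ be the space of real trigonometric polynomials with frequencies $\xi\in2\pi\mathbb Z^d$, $|\xi|\le K$. Its dimension is $P\sim\omega_d(K/2\pi)^d$, where $\omega_d$ is the volume of the unit ball. We set $\mathcal V_\infty=H^2(\mathbb T)$.

### 2.2 The Supervised Objective and Its Curvature

Let $x_1,\dots,x_n$ be independent, with a continuous positive density $q$. Given labels $y_i$, the objective is
$$\mathcal R(u)=\|\mathcal Lu-f\|^2+\frac\lambda n\sum_{i=1}^n(u(x_i)-y_i)^2 .$$
Its quadratic part does not depend on the label values. This form and its eigenvalues are
$$Q(v)=\|\mathcal Lv\|^2+\frac\lambda n\sum_{i=1}^nv(x_i)^2,\qquad \mu_j=\inf_{\substack{W\subset\mathcal V_K\\ \dim W=j}}\ \sup_{v\in W\setminus\{0\}}\frac{Q(v)}{\|v\|^2}.$$
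For point labels we allow $K=\infty$ only if $d\le3$, when $H^2$ functions are continuous. If $K=\infty$ we also allow $\lambda=\infty$, which imposes $v(x_i)=0$.

For $K<\infty$, the $\mu_j$ are the Gauss–Newton eigenvalues of a linear model with orthonormal Fourier features, the model problem of De Ryck et al. (2024). Its condition number is $\kappa=\mu_P/\mu_1$.

For $K=\infty$, $\mu_1$ is the best stability constant of the loss, whatever the architecture. If $\lambda<\infty$ and the labels have root mean square error $\varepsilon_{\rm lab}$, then every $u\in H^2$ satisfies
$$\|u-u^\star\|\le\mu_1^{-1/2}\big(\mathcal R(u)^{1/2}+\lambda^{1/2}\varepsilon_{\rm lab}\big),$$
where $u^\star$ is the solution.

**Remark 2.1.** Integrating the residual exactly models dense collocation. In the opposite regime, where the stacked Jacobian of residuals and labels has full row rank, labels cannot improve the spectral condition number. At any fixed parameter, the tangent kernel without labels is a principal submatrix of the kernel with labels. By interlacing, its condition number is no larger.

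### 2.3 Related Work

**Preconditioning physics-informed losses.** De Ryck et al. (2024) show that the condition number with Fourier features grows like $K^4$. Remedies act on the optimizer (Rathore et al., 2024), on the residual (Wen et al., 2026), or through labels (Tepakbong et al., 2026).

**Scattered and random sampling.** For $d\le3$ and $\lambda=\infty$, the order $\mu_1\asymp(n/\log n)^{4/d}$ is known. It follows from bounds for functions with scattered zeros (Narcowich et al., 2005) and the size of the largest hole (Janson, 1987); see also Krieg and Sonnleitner (2024). Matrix concentration gives sufficient sample sizes in much greater generality (Bach, 2013; Cohen et al., 2013). These methods do not identify the leading constant.

**Random obstacles.** For the Laplacian, exact constants go back to Donsker and Varadhan (1975) and Sznitman (1998). The closest work to ours is Merkl and Wüthrich (2002). For the Laplacian with a scaled Poisson potential, they obtain a variational formula for the ground state energy, with a phase transition when $d\ge4$. Our function $\Phi_d$ below is its fourth-order analogue.

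Replacing small obstacles by their capacity is an idea from homogenization (Rauch and Taylor, 1975; Cioranescu and Murat, 1982). The entropy constraint on local densities is that of the functional Erdős–Rényi law (Deheuvels and Mason, 1992). To our knowledge, the exact asymptotics for fourth-order operators with point obstacles are new.

## 3 Exact Asymptotics for Supervision-Based Preconditioning

We now state the main results. Proofs are deferred to the appendices.

### 3.1 Setup and the Variational Problem

Let $I(\rho)=\rho\log\rho-\rho+1$. This is the large deviation cost of depleting a Poisson cloud to relative density $\rho$.

**Definition 3.1.** For $t\in(0,\infty]$, with the convention $\infty\cdot0=0$, let
$$\Phi_d(t)=\inf\Big\{\|\Delta\phi\|^2+t\!\int\rho\,\phi^2:\ \phi\in H^2(\mathbb R^d),\ \|\phi\|=1,\ 0\le\rho\le1,\ \int I(\rho)\le1\Big\}.$$
The clamped plate constant is
$$\Gamma_d=\inf\{\|\Delta\phi\|^2:\ \phi\in C_c^\infty(\mathbb R^d),\ \|\phi\|=1,\ |\operatorname{supp}\phi|\le1\}.$$

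For $d=2,3$, the ball minimizes the first clamped plate eigenvalue among smooth domains of given volume (Nadirashvili, 1995; Ashbaugh and Benguria, 1995). Together with the elementary case $d=1$, this gives
$$\Gamma_1\approx500.6,\qquad\Gamma_2\approx1030,\qquad\Gamma_3\approx1605 .$$

**Proposition 3.2.** *The function $\Phi_d$ is concave and nondecreasing, and $\Phi_d(t)\le\min(t,\Gamma_d)$. Moreover,*
$$\lim_{t\to0}\frac{\Phi_d(t)}{t}=1,\qquad\lim_{t\to\infty}\Phi_d(t)=\Phi_d(\infty)=\Gamma_d .$$
*If $d\le7$, then $\Phi_d(t)<t$ for all $t$. If $d\ge8$, then $\Phi_d(t)=t$ for all sufficiently small $t$.*

### 3.2 Effect of Supervision on the Spectrum

Set $g=0$ if $d\le3$. If $d\ge4$, set
$$g(x)=\frac1{(2\pi)^d}\int_{n^{1/d}<|\xi|\le K}\frac{d\xi}{(\xi\cdot a(x)\xi)^2}.$$
The effective weight and the energy scale of a hole are
$$\lambda_{\rm eff}(x)=\frac{q(x)}{1/\lambda+g(x)/n},\qquad s(x)=\left(\frac{n\,q(x)\sqrt{\det a(x)}}{\log(n/j)}\right)^{4/d}.$$

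**Theorem 3.3 (Bottom of the spectrum).** *Let $n\to\infty$, and let $j,K,\lambda$ depend on $n$, with $j=o(n)$ and $\lambda=O(K^4)$. Define*
$$\bar\mu_j=\min_{x\in\mathbb T}\ s(x)\,\Phi_d\!\left(\frac{\lambda_{\rm eff}(x)}{s(x)}\right).$$
*If $j^{4/d}\ll\bar\mu_j\ll K^4$, then $\mu_j/\bar\mu_j\to1$ in probability. The conditions involving $K$ are void when $K=\infty$.*

The condition $j^{4/d}\ll\bar\mu_j$ says that the labels lift the eigenvalue well above its unsupervised size. The condition $\bar\mu_j\ll K^4$ says that it stays well below the top of the spectrum.

Take $a=I$, $q=1$ and $j=1$. Under the hypotheses of the theorem, the population prediction $\mu_1\sim\lambda$ holds as long as $\lambda\ll\min\{(n/\log n)^{4/d},\,n/g\}$. Weights far above this range bring no further gain to leading order.

When $\lambda_{\rm eff}\gg s$, the theorem gives $\mu_j\sim\Gamma_d\min_xs(x)$. The best label density is then $q\propto(\det a)^{-1/2}$, independently of the drift and the potential. Moreover, for $0<\alpha<1$, the eigenvalue of index $n^\alpha$ is asymptotic to $(1-\alpha)^{-4/d}\mu_1$. Deflating $n^\alpha$ modes therefore gains only a constant factor.

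### 3.3 Averaged Labels and Dirichlet Conditions

For $d\ge4$, the effective weight tends to zero as $K\to\infty$ at fixed $n$. FK sampling offers a remedy. Fix a smooth, compactly supported probability density $\zeta$. Start each trajectory at $x_i+n^{-1/d}Z$, with a fresh $Z\sim\zeta$. The label then estimates $\ell_i(u^\star)$, where
$$\ell_i(v)=\int v(x_i+n^{-1/d}z)\,\zeta(z)\,dz .$$

**Theorem 3.4 (Averaged labels are unscreened).** *Replace $v(x_i)$ by $\ell_i(v)$ in $Q$. Then Theorem 3.3 holds with $K=\infty$ and $g=0$ in every dimension.*

The Poisson and Schrödinger benchmarks of Tepakbong et al. (2026) are posed on squares. If the boundary condition is imposed exactly, the boundary does not change the answer.

**Proposition 3.5 (Dirichlet square).** *Let $\Omega=(0,1)^2$ and let $a$ be diagonal. Let $\mathcal V_K$ be spanned by the functions $\sin(\pi m_1x_1)\sin(\pi m_2x_2)$ with $\pi|m|\le K$, and let $\mathcal V_\infty=H^2\cap H^1_0(\Omega)$. Then Theorem 3.3 holds with $\overline\Omega$ in place of $\mathbb T$.*

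## 4 Conditioning of FK-PINNs

In this section $a=I$, $q=1$ and $K<\infty$. Asymptotic statements hold in probability.

### 4.1 The Optimal Condition Number

Testing with $v=1$ gives $\mu_1\le\|V\|^2+\lambda$. A fixed weight therefore leaves $\kappa$ at least of order $K^4$, so we optimize the weight.

**Corollary 4.1.** *Let $n\to\infty$ with $n=o(P\log P)$, and set $\kappa_{\rm opt}=\inf_{\lambda>0}\kappa$.*

1. *In every dimension, $\kappa_{\rm opt}\to\infty$.*
2. *If $d\le3$, then*
$$\kappa_{\rm opt}\sim c_d\Big(\frac{P\log n}{n}\Big)^{4/d},\qquad c_d=\frac{(2\pi)^4}{\omega_d^{4/d}\,\Gamma_d}.$$
3. *If $d\ge5$ and $P^{1-4/d}\ll n\ll P(\log P)^{-4/(d-4)}$, then*
$$\kappa_{\rm opt}\ge(1-o(1))\,\frac{d}{d-4}\,\frac Pn .$$

The threshold in part 1 is sharp. The empirical Gram matrix of the features is within $1/2$ of the identity, except with probability $2Pe^{-cn/P}$ (Cohen et al., 2013, Theorem 1). Hence $n\ge CP\log P$ and $\lambda=K^4$ give bounded $\kappa$. By then, the labels alone determine the model stably.

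**Implications for gradient descent.** Suppose that $d=2$ and $n=p_{\rm data}P$ for a fixed fraction $p_{\rm data}$. Supervision then lowers the condition number from order at least $P^2$ to approximately
$$0.153\,(\log P/p_{\rm data})^2 .$$
The worst-case iteration count of gradient descent becomes polylogarithmic in $P$, but it does not stay bounded.

### 4.2 Summary Table

The table evaluates Theorem 3.3 at $\lambda=K^4$.

| Dimension | Number of labels | Asymptotic value of $\mu_1$ | Limited by |
|---|---|---|---|
| $d\le3$ | $1\ll n\ll P\log P$ | $\Gamma_d(n/\log n)^{4/d}$ | holes |
| $d=4$ | $P\asymp n^{1+\alpha}$, $\alpha>0$ | $\Phi_4(32\pi^2/\alpha)\,n/\log n$ | holes and screening |
| $d\ge5$ | as in Corollary 4.1(3) | $\frac{d-4}{d}\,\frac nP\,K^4$ | screening |
| any $d$ | $n\asymp P$ | $\Gamma_d(n/\log n)^{4/d}$ | holes |

## 5 Conclusion

Random labels act as the mass term $\lambda I$ up to an explicit weight. Beyond it, the spectrum is governed by depleted regions and, from dimension four on, by screening. One variational formula describes the whole transition.

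These results concern the curvature of the loss in function space. They do not describe nonlinear training dynamics, and they give no rate of convergence. Soft boundary penalties and general domains remain open.

## A The Variational Problem

We write $B_r$ for the ball of radius $r$ about the origin. The *spectrum* of a function is the support of its Fourier transform. "With high probability" means with probability tending to one.

### A.1 Localization

We use a continuous version of IMS localization. Fix $\varepsilon\in(0,1)$ and a real Schwartz function $\theta$ with $\|\theta\|=1$ and spectrum in $B_\varepsilon$. Then $\|\nabla\theta\|,\|D^2\theta\|\le\varepsilon$.

For $w\in H^2(\mathbb R^d)$, put $w_y=\theta(\cdot-y)w$. For any measure $m$, Fubini's theorem and the Leibniz rule give
$$\iint w_y^2\,dm\,dy=\int w^2dm,\qquad\int\big\||\cdot-y|\,w_y\big\|^2dy=C_\theta\|w\|^2,$$
$$\int\|D^2w_y-\theta(\cdot-y)D^2w\|^2dy\le C\varepsilon^2\|w\|_{H^1}^2.\tag{A.1}$$
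The same holds for periodic $w$ and $m$, with the $y$-integrals and the right-hand sides taken over one period.

Suppose that a nonnegative quadratic energy of $w_y$ has $y$-integral at most $E\|w\|^2$. Add $\varepsilon C_\theta^{-1}\||\cdot-y|w_y\|^2$ to it, and compare with $\int\|w_y\|^2dy=\|w\|^2$. This yields a point $y$ such that $\phi=w_y/\|w_y\|$ satisfies
$$\text{energy of }\phi\le E+\varepsilon,\qquad\big\||\cdot-y|\,\phi\big\|^2\le C_\theta(E+\varepsilon)/\varepsilon.\tag{A.2}$$
A sequence that is bounded in $H^2(\mathbb R^d)$ and has bounded second moments is precompact in $L^2(\mathbb R^d)$.

### A.2 Proof of Proposition 3.2

The function $\Phi_d$ is an infimum of nondecreasing affine functions, so it is concave and nondecreasing. Taking $\rho=1$ and spreading $\phi$ out gives $\Phi_d(t)\le t$. Taking $\rho=0$ on $\operatorname{supp}\phi$ and $\rho=1$ elsewhere gives $\Phi_d\le\Gamma_d$.

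*Step 1: small $t$.* On $[0,1]$ we have $\frac12(1-\rho)^2\le I(\rho)\le(1-\rho)^2$. Hence an admissible $\rho$ has $\|1-\rho\|^2\le2$. Split $\phi$ at frequency $R$. By Bernstein's inequality,
$$\int(1-\rho)\phi^2\le2\|1-\rho\|\,\|\phi^{\le R}\|_{L^4}^2+2\|\phi^{>R}\|^2\le CR^{d/2}+2R^{-4}\|\Delta\phi\|^2 .$$
The choice $R^4=2t$ gives $\Phi_d(t)\ge t-Ct^{1+d/8}$.

*Step 2: the transition at $d=8$.* If $d\ge8$, then $\int(1-\rho)^{d/4}\le2$. The Hölder and Sobolev inequalities give $\int(1-\rho)\phi^2\le C\|\Delta\phi\|^2$. Thus $\Phi_d(t)=t$ for $t\le1/C$.

If $d\le7$, dilate a fixed bump so that its support has volume $r^d$, and take $\rho=1-r^{-d/2}$ there. The energy is at most $Cr^{-4}+t-tr^{-d/2}$, which is below $t$ for large $r$.

*Step 3: large $t$.* Let $t\to\infty$ and apply (A.1)–(A.2) to near-minimizers. After translation, we obtain admissible pairs $(\phi_t,\rho_t)$ with energy at most $\Phi_d(t)+C\varepsilon$ and bounded second moments.

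Along a subsequence, $\phi_t\to\phi$ in $L^2$ and weakly in $H^2$, and $\rho_t\to\rho$ weak-$*$ in $L^\infty$. Then $\int\rho\phi^2=0$, and $\int I(\rho)\le1$ by convexity. Hence $\Phi_d(\infty)\le\lim_t\Phi_d(t)+C\varepsilon$.

*Step 4: $\Phi_d(\infty)=\Gamma_d$.* A pair of finite energy at $t=\infty$ has $|\{\phi\ne0\}|\le1$, because $I(0)=1$. We approximate $\phi$ by smooth functions without increasing this measure by much. After a cutoff, we may assume that $\phi$ has compact support.

Let $Z=\{\phi=0\}$. Call a dyadic cube $U$ of side $\delta$ *void* if $|Z\cap U|\ge|U|/2$. The functions $\phi$, $\nabla\phi$ and $D^2\phi$ vanish almost everywhere on $Z$. For a void cube, two applications of Poincaré's inequality therefore give
$$\delta^{-2}\|\phi\|_{L^2(3U)}+\delta^{-1}\|\nabla\phi\|_{L^2(3U)}\le C\|D^2\phi\|_{L^2(3U)} .$$

Let $W_\delta$ be the union of the cubes $3U$ over void $U$. Choose a smooth cutoff $\vartheta$ at scale $\delta$ that vanishes on the void cubes and equals one outside $W_\delta$. Then
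$$\|(1-\vartheta)\phi\|_{H^2}\le C\|D^2\phi\|_{L^2(W_\delta\setminus Z)}\to0,$$
since each density point of $Z^c$ lies outside $W_\delta$ for small $\delta$. The support of $\vartheta\phi$ lies in the union of the non-void cubes, whose measure tends to $|Z^c|\le1$. Mollifying and dilating slightly gives $\|\Delta\phi\|^2\ge\Gamma_d\|\phi\|^2$. ∎

## B Proof of Theorem 3.3

### B.1 Rescaling and the Limit Problem

It suffices to prove convergence along a further subsequence of any given subsequence. Put
$$L=\lceil\bar\mu_j^{1/4}\rceil,\qquad\nu=n/L^d,\qquad k=K/L,\qquad t=\lambda/L^4 .$$
Then $L^d/j\to\infty$, $k\to\infty$ and $t=O(k^4)$.

For every $x$ we have $\bar\mu_j\le\min\{\Gamma_ds(x),\lambda_{\rm eff}(x)\}$. The following three quantities are therefore bounded, and we may assume that they converge:
$$\frac{\log(n/j)}{\nu}\to\beta,\qquad\frac1t\to\sigma,\qquad\frac{L^4g(x)}{n}\to\gamma(x).$$
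In particular, $\nu\to\infty$ and $n=je^{(\beta+o(1))\nu}$.

In polar coordinates, $g$ is a fixed positive continuous function times a number depending on $n$. So the last convergence is uniform, and $\gamma$ is either identically zero or everywhere positive. For fixed $R,c>0$,
$$\frac1{(2\pi)^d\nu}\int_{R<|\xi|<ck}\frac{d\xi}{(\xi\cdot a(x)\xi)^2}\to c^{d-4}\gamma(x).\tag{B.1}$$
Indeed, the integral is bounded if $d\le3$. If $d\ge4$, the shell $R<|\xi|<\nu^{1/d}$ contributes $o(\nu)$.

Set $w(z)=v(z/L)$ and $\Xi=\{Lx_i\}+L\mathbb Z^d$. Then $\mu_j/L^4$ is the $j$-th min–max value of
$$\widetilde Q(w)=\|\mathcal L_Lw\|^2+\frac t\nu\sum_{z\in\Xi}w(z)^2$$
on $L$-periodic functions with spectrum in $B_k$. Norms and sums are over one period, and
$$\mathcal L_L=a(\cdot/L):D^2+L^{-1}b(\cdot/L)\cdot\nabla-L^{-2}V(\cdot/L).$$

Adding points increases $\widetilde Q$. With high probability, the sample can be sandwiched between Poisson samples of mean sizes $n\pm n^{2/3}$. We may thus assume that $\Xi$, on one period, is Poisson with intensity $(1+o(1))\,\nu q(z/L)$.

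Write $A_x=a(x):D^2$. For $p>0$, define
$$\mathcal E(x,p)=\inf\Big\{\|A_x\phi\|^2+\frac{p}{\sigma+\gamma(x)}\int\rho\phi^2:\ \|\phi\|=1,\ 0\le\rho\le1,\ p\int I(\rho)\le\beta\Big\}.$$

Let $F(S,\tau)=S\,\Phi_d(\tau/S)$. By Proposition 3.2, $F$ is nondecreasing in each variable. It extends continuously to $(0,\infty]^2$, with $F(\infty,\tau)=\tau$. A linear change of variables gives
$$\mathcal E(x,p)=F\left(\Big(\frac{p\sqrt{\det a(x)}}{\beta}\Big)^{4/d},\ \frac{p}{\sigma+\gamma(x)}\right).$$
When $\beta=0$ this identity holds because $\rho=1$ is forced. Since $F$ is homogeneous of degree one,
$$\min_x\mathcal E(x,q(x))=\lim\frac{\bar\mu_j}{L^4}=1,\qquad\mathcal E(x,cq(x))\ge c^4\quad(0<c\le1).\tag{B.2}$$
We must show that $\mu_j/L^4\to1$ in probability.

### B.2 A Kernel Estimate

Fix $x$ and $\delta\in(0,1)$. Let $\chi$ be smooth, radial and radially nonincreasing, with $1_{B_1}\le\chi\le1_{B_{1+\delta}}$. For $1\le R\le k'$, define
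$$\Pi(\xi)=\chi(\xi/k')-\chi(\xi/R),\qquad\widehat\Psi(\xi)=-\frac{\Pi(\xi)}{\xi\cdot a(x)\xi},\qquad G=\Psi*\Psi .$$
We allow $k'=\infty$ if $d\le3$.

The function $\widehat G$ vanishes on $B_R$, and its derivatives of order $l$ are $O(|\xi|^{-4-l})$, uniformly in $R$ and $k'$. Decompose it into dyadic shells of radii $R_m=2^mR$ and integrate by parts. For $l\le2$, $N>d$ and $z\ne0$, this gives
$$|D^lG(z)|\le C_N\sum_{m\ge0}R_m^{d-4+l}(1+R_m|z|)^{-N}\le C_NR^{d-4+l}(R|z|)^{-N}.\tag{B.3}$$
If $Y$ is $h$-separated and $z\in Y$, comparing sums with integrals shell by shell gives
$$\sum_{z'\in Y\setminus\{z\}}|G(z-z')|\le C\sum_{m\ge0}R_m^{d-4}(hR_m)^{-d}\le Ch^{-d}R^{-4}.\tag{B.4}$$

### B.3 Lower Bound

Fix $E<1$ and small $\eta,\varepsilon>0$.

*Step 1: thinning and repair.* Tile space by cells of side
$$r=1/\lceil(\nu\max q/\eta)^{1/d}\rceil .$$
The *core* of a cell is the concentric cube of side $(1-\eta)r$. Keep one point of $\Xi$ from each nonempty core, periodically, and call the resulting set $\Xi'$.

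For $y\in\mathbb Z^d$, put $p_y=(1-\eta)^{d+1}q(y/L)$. A core at bounded distance from $y$ contains a Poisson number of points, with mean $(1+o(1))(1-\eta)^dq(y/L)\nu r^d\le\eta$. For large $n$, it is therefore nonempty with probability at least $p_y\nu r^d$.

Distinct cores in a period are independent. So for every fixed $\varphi\in C_c(\mathbb R^d)$ with $\varphi\ge0$, uniformly in $y$,
$$\mathbb E\exp\Big(-\sum_{z\in\Xi'}\varphi(z-y)\Big)\le\exp\Big(-\nu p_y\int(1-e^{-\varphi})+o(\nu)\Big).\tag{B.5}$$

Choose a sequence $(\varphi_i)$ of such functions, so that every such $\varphi$ is a uniform limit of terms supported in a common ball. For an integer $\ell$, consider the conditions
$$\frac1\nu\sum_{z\in Y}\varphi_i(z-y)\ge p_y\int(1-e^{-\varphi_i})-\beta-\frac1\ell\qquad(i\le\ell).\tag{B.6}$$
By (B.5) and Markov's inequality, $Y=\Xi'$ violates them at a given $y$ with probability at most $e^{-\nu(\beta+1/\ell-o(1))}$.

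At each violating $y$, consider the cells that meet $y+\bigcup_{i\le\ell}\operatorname{supp}\varphi_i$. Add the centre of each one whose core is empty. This adds $O(\nu)$ points. It restores (B.6), because the left-hand side becomes $\eta^{-1}\max q\int\varphi_i+o(1)$.

The expected number of points added per period is at most
$$C\nu L^de^{-\nu(\beta+1/\ell-o(1))}=je^{-\nu(1/\ell-o(1))}=o(j).$$
Now let $\ell=\ell_n\to\infty$ sufficiently slowly. With high probability, there is a periodic set $Y$ such that:

- $Y$ has at most one point per cell and is $\eta r$-separated;
- $Y$ has fewer than $j$ points per period outside $\Xi$;
- $Y$ satisfies (B.6) for every $y\in\mathbb Z^d$.

Suppose that $\mathbb P(\mu_j<EL^4)$ does not tend to zero. Then, for infinitely many $n$, some outcome has both $\mu_j<EL^4$ and such a set $Y$. Fix these outcomes. The rest of the argument is deterministic.

*Step 2: localization.* There is a $j$-dimensional space on which $\widetilde Q(w)\le E\|w\|^2$. It contains a nonzero $w$ that vanishes on $Y\setminus\Xi$. Hence
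$$\|\mathcal L_Lw\|^2+\frac t\nu\sum_{z\in Y}w(z)^2\le E\|w\|^2 .$$
By (2.1), $\|w\|_{H^2}\le C\|w\|$. By (A.1) and the uniform continuity of $a$,
$$\int\|A_{y/L}w_y-\theta(\cdot-y)\mathcal L_Lw\|^2dy\le(C\varepsilon^2+o(1))\|w\|^2 .$$

Apply (A.2), and translate by a lattice point $y_n$ nearest to the selected centre. Along a subsequence, $y_n/L\to x$. We obtain unit vectors $\phi_n\in H^2(\mathbb R^d)$, with spectrum in $B_{k+1}$ and bounded second moments, such that
$$\|A_x\phi_n\|^2+t\int\phi_n^2\,dm_n\le E+C\varepsilon,\qquad m_n=\frac1\nu\sum_{z\in Y-y_n}\delta_z.\tag{B.7}$$
Here $C$ does not depend on $\varepsilon$ or $\eta$.

Along a further subsequence, $\phi_n\to\phi$ in $L^2$, with $\phi\in H^2$, and $m_n$ converges vaguely. The limit has a bounded density $m$, since each cell holds at most one point.

*Step 3: the entropy constraint.* Put $p=(1-\eta)^{d+1}q(x)$ and $\rho=\min(1,m/p)$. Passing to the limit in (B.6) gives
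$$p\int(1-e^{-\varphi})-\int\varphi m\le\beta .$$
By approximation, this holds for every bounded measurable $\varphi\ge0$ with compact support.

Take $\varphi=1_{B_N}\min(N,\log(1/\rho))$. The combined integrand is $p(1-e^{-\varphi}-\rho\varphi)$, which is nonnegative and increases to $pI(\rho)$ as $N\to\infty$. Hence $p\int I(\rho)\le\beta$.

*Step 4: screening.* Fix $R$ and $\psi\in C_c(\mathbb R^d)$. Use the kernels of Section B.2 with $k'=k+1$, and put $f_n=\Psi*(\psi m_n)$. Then $f_n$ has spectrum in $\{|\xi|\ge R\}$, and
$$\langle A_x\phi_n,f_n\rangle=\int\psi\,\big(\phi_n-\chi(D/R)\phi_n\big)\,dm_n .$$
By (B.1) and (B.4),
$$\|f_n\|^2=\iint G(z-z')\psi(z)\psi(z')\,dm_n\,dm_n\le\big((1+2\delta)^d\gamma(x)+C_{\eta,\delta}R^{-4}+o(1)\big)\int\psi^2dm_n .$$

Now add the two elementary inequalities
$$\|A_x\phi_n\|^2\ge\|A_x\phi_n^{\le R}\|^2-2\langle A_x\phi_n,f_n\rangle-\|f_n\|^2,$$
$$t\int\phi_n^2\,dm_n\ge\int(2\psi\phi_n-\psi^2/t)\,dm_n .$$
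The point values of $\phi_n$ cancel. Moreover, $\chi(D/R)\phi_n\to\chi(D/R)\phi$ uniformly. So (B.7) yields
$$E+C\varepsilon\ge\|A_x\phi^{\le R}\|^2+\int\Big(2\psi\,\chi(D/R)\phi-\big(\sigma+(1+2\delta)^d\gamma(x)+C_{\eta,\delta}R^{-4}\big)\psi^2\Big)m .$$

Let $R\to\infty$, then let $\delta\to0$, and maximize over $\psi$. Using $m\ge p\rho$, Step 3 and (B.2), we get
$$E+C\varepsilon\ge\|A_x\phi\|^2+\frac1{\sigma+\gamma(x)}\int m\phi^2\ge\mathcal E(x,p)\ge(1-\eta)^{4(d+1)} .$$
This is false for small $\varepsilon$ and $\eta$. Therefore $\mathbb P(\mu_j<EL^4)\to0$.

### B.4 Upper Bound

Choose $x$ with $\mathcal E(x,q(x))=1$, put $p=q(x)$, and fix a small $\varepsilon<1/d$.

*Step 1: a simple near-minimizer.* There exist a unit vector $\phi\in C_c^\infty$, finitely many disjoint cubes $U_i$, and numbers $\rho_i\in[0,1]$, such that
$$\|A_x\phi\|^2+\frac{p}{\sigma+\gamma(x)}\sum_i\rho_i|U_i|\sup_{U_i}\phi^2\le1+\varepsilon\tag{B.8}$$
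and the following hold:

- The union $U=\bigcup_iU_i$ contains a neighbourhood of $\operatorname{supp}\phi$.
- If $\beta>0$, then $p\sum_i|U_i|I(\rho_i)<\beta$.
- If $\beta=0$, then all $\rho_i=1$.
- If $\sigma+\gamma(x)=0$, then all $\rho_i=0$.

The last two cases exclude each other by (B.2). When $\sigma+\gamma(x)>0$, approximate a near-minimizer in $H^2$ and average $\rho$ over small cubes, which lowers the entropy by Jensen's inequality. When $\sigma+\gamma(x)=0$, use $\Phi_d(\infty)=\Gamma_d$. In either case, a slight contraction makes the entropy constraint strict if $\beta>0$.

*Step 2: there are $j$ good locations.* If $\gamma>0$, then $d\ge4$, and we put $h=\nu^{-1/(d-3)}$. For a large constant $C_0$, call $y$ *good* if the translated set $\Xi-y$ satisfies:

- **(a)** Each $U_i$ contains at most $(1+\varepsilon)\nu p\rho_i|U_i|$ points.
- **(b)** If $\gamma>0$, at most $C_0\nu^2h^d$ pairs of points in $U$ are within distance $4h$.
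- **(c)** $\sum_{z\in\Xi-y}(1+|z|)^{-d-1}\le C_0\nu$, the sum running over the whole periodic set.

Let $\delta_n\to0$ so slowly that $(\delta_nL)^d/j\to\infty$ and $\log(1/\delta_n)=o(\nu)$. Choose $c(\delta_nL)^d$ candidate centres in $Lx+B_{\delta_nL}$ whose sets $y+U$ are disjoint. On these sets the intensity is $(1+o(1))\nu p$.

By Stirling's formula, a Poisson variable of mean $u$ equals $\lfloor\rho u\rfloor$ with probability $e^{-u(I(\rho)+o(1))}$. Hence, if $\beta>0$, (a) has probability at least $e^{-(\beta-c')\nu}$ for some $c'>0$. If $\beta=0$, its probability tends to one.

Given counts satisfying (a), the $O(\nu)$ points in $U$ are independent with bounded densities. By Markov's inequality, (b) then has conditional probability at least $1/2$.

Since $L^d=je^{(\beta+o(1))\nu}$, the expected number $M_n$ of candidates satisfying (a) and (b) obeys $M_n/j\to\infty$ in both cases. These events are independent across candidates, so with high probability at least $M_n/2$ of them occur.

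The sum in (c) has exponential moment at most $e^{C\nu}$. For large $C_0$, (c) therefore fails with probability at most $e^{-(\beta+1)\nu}$. The expected number of failures is then $o(M_n)$. Thus, with high probability, there are $j$ good centres.

*Step 3: a test function at each good location.* Call a function $e$ *negligible* if
$$|D^le(z)|\le C_Nk^{-N}(1+|z|)^{-d-1}\qquad\text{for all }N\text{ and }l\le2 .$$
For $k=\infty$ this means $e=0$.

For each good $y$ we construct $w^0$ supported in $U$, and $w$ with spectrum in $B_k$, such that $w-w^0$ is negligible. Uniformly in $y$, the function $w^0$ will be bounded in $H^2$ and satisfy
$$\|w^0\|\to1,\qquad\|A_xw^0\|^2+\frac t\nu\sum_{z\in\Xi-y}w^0(z)^2\le1+C\varepsilon.\tag{B.9}$$
Take $\chi$ as in Section B.2 with $\delta=\varepsilon$, and let $k'=k/(1+\varepsilon)$.

If $\gamma=0$, take $w^0=\phi$ and $w=\chi(D/k')\phi$. Then (B.9) follows from (a) and (B.8).

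Suppose now that $\gamma>0$. Then $\nu\asymp\log k$ if $d=4$, and $\nu\asymp k^{d-4}$ if $d\ge5$. In both cases $kh\ge k^{1/d}$ for large $n$.

Take $R=k^\varepsilon/h$ in the definition of $G$. Then $R=o(k)$, and $\log R=(\varepsilon+o(1))\log k$ if $d=4$. Hence
$$(1-C\varepsilon)\gamma(x)\le G(0)/\nu\le C.\tag{B.10}$$
By (B.3), $G^0=\chi(\cdot/h)G$ differs negligibly from $G$.

Call a point of $\Xi-y$ in $\operatorname{supp}\phi$ *crowded* if another point lies within $4h$ of it. Let $J$ be the set of the remaining points in $\operatorname{supp}\phi$.

Choose a smooth $\vartheta$ that vanishes at the crowded points, equals one outside their $h$-neighbourhood, and satisfies $|D^l\vartheta|\le C_lh^{-l}$. By (b),
$$\|(1-\vartheta)\phi\|_{H^2}^2\le C\nu^2h^{2d-4}=C\nu^{-2/(d-3)}\to0 .$$
With $\tau=(1/t+G(0)/\nu)^{-1}$, which is bounded, define
$$w^0=\vartheta\phi-\frac\tau\nu\sum_{z\in J}\phi(z)G^0(\cdot-z),\qquad w=\chi(D/k')(\vartheta\phi)-\frac\tau\nu\sum_{z\in J}\phi(z)G(\cdot-z).$$
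The kernel of $\chi(D)$ is a Schwartz function whose moments of positive order vanish. Since $kh\ge k^{1/d}$, Taylor's formula shows that $w-w^0$ is negligible.

Put $\Sigma=\nu^{-1}\sum_{z\in J}\phi(z)^2$. By construction, $w^0(z)=\tau\phi(z)/t$ on $J$, and $w^0$ vanishes at all other labels. The label term in (B.9) is therefore $\tau^2\Sigma/t$.

The translates of $G^0$ have disjoint supports. Also $\|A_xG\|^2\le G(0)$, because $0\le\Pi\le1$. So the sum in $w^0$ has energy at most $\tau^2\Sigma\,G(0)/\nu+o(1)$.

This sum is supported on a set of measure $O(\nu h^d)\to0$, so its cross term with $A_x\phi$ tends to zero. Its $L^2$ norm tends to zero by Poincaré's inequality on balls of radius $2h$. The total energy is thus at most
$$\|A_x\phi\|^2+\tau^2\Sigma\Big(\frac1t+\frac{G(0)}\nu\Big)+o(1)=\|A_x\phi\|^2+\tau\Sigma+o(1).$$
Now (B.9) follows from (a), (B.8) and (B.10).

*Step 4: min–max.* Let $w_1,\dots,w_j$ be the test functions at good centres $y_1,\dots,y_j$. For a unit vector $c\in\mathbb R^j$, put
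$$W=\sum_{i\le j}\sum_{m\in\mathbb Z^d}c_i\,w_i(\cdot-y_i-Lm).$$
This function is $L$-periodic with spectrum in $B_k$. Define $W^0$ in the same way from the $w_i^0$. The centres are uniformly separated, so Cauchy–Schwarz gives, for $l\le2$,
$$|D^l(W-W^0)(z)|^2\le C_Nk^{-N}\sum_{i,m}c_i^2\,(1+|z-y_i-Lm|)^{-d-1}.$$
Integrate this over a period, and sum it over the labels using (c). Since $t=O(k^4)$, both $\|W-W^0\|$ and $\widetilde Q(W-W^0)$ tend to zero.

The summands of $W^0$ have disjoint supports, on which the coefficients of $\mathcal L_L-A_x$ tend to zero uniformly. By (B.9), uniformly in $c$,
$$\|W\|\to1,\qquad\widetilde Q(W)\le1+C\varepsilon+o(1).$$
Hence $\mu_j\le(1+C\varepsilon+o(1))L^4$ with high probability. ∎

## C Proofs of the Remaining Results

### C.1 Proof of Theorem 3.4

Follow Appendix B with $k=\infty$ and $\gamma=0$. Point values are replaced by
$$Tw(z)=\int w(z+\nu^{-1/d}z')\zeta(z')\,dz' .$$

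For the upper bound, take $w=w^0=\phi$. Then $T\phi\to\phi$ uniformly, and $T\phi$ is supported in $U$ for large $n$. So (B.9) still holds. In particular, the label term is exactly zero when $\sigma=0$.

For the lower bound, Steps 1 and 3 of Section B.3 are unchanged. Since $Y$ has at most one point per cell, Jensen's inequality gives
$$\frac1\nu\sum_{z\in Y}(T|w|)(z)^2\le C_\eta\|w\|^2.\tag{C.1}$$

In Step 2, choose $w$ with $Tw=0$ on $Y\setminus\Xi$, and lower the weight to $\min(t,t_0)$ for a fixed $t_0$. By Minkowski's inequality,
$$\big\|Tw_y(z)-\theta(z-y)Tw(z)\big\|_{L^2(\mathbb R^d,dy)}\le C\nu^{-1/d}\,T|w|(z).$$
By (C.1), this error contributes $o(1)$ to the localized energy. So (B.7) holds with $T\phi_n$ in the label term and with the lowered weight.

In Step 4 no kernel is needed. By (C.1) and the density of $C_c$ in $L^2$,
$$\int\psi\,T\phi_n\,dm_n\to\int\psi\phi m .$$
Apply the second elementary inequality of Step 4 to $T\phi_n$, and use the weak lower semicontinuity of $\|A_x\phi_n\|$. This gives the same lower bound, with $\max(\sigma,1/t_0)$ in place of $\sigma$. By the continuity of $F$, a large $t_0$ yields the contradiction. ∎

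### C.2 Proof of Proposition 3.5

Extend functions oddly across the sides of the square, and reflect the coefficients and the labels accordingly. Since $a$ is diagonal, its extension is continuous. The rescaled functions are $2L$-periodic and locally $H^2$, with spectrum in $B_k$.

In the lower bound, only the count of added points changes, because reflected labels are not independent. The support of $\varphi(\cdot-y)$ meets $\mathsf m\in\{1,2,4\}$ copies of the square. The numbers of lattice points $y$ of these three types are $O(L^2)$, $O(L)$ and $O(1)$.

Split the sum $S$ in (B.5) into its $\mathsf m$ parts $S_i$, one for each copy. Each part involves independent cores, and Hölder's inequality gives
$$\mathbb Ee^{-S/\mathsf m}\le\prod_i(\mathbb Ee^{-S_i})^{1/\mathsf m}.$$
So (B.6) fails with probability at most $e^{-\nu(\beta+1/\ell-o(1))/\mathsf m}$. Since $L^2=je^{(\beta+o(1))\nu}$, the expected number of added points is at most
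$$(j+\sqrt j+1)\,e^{-\nu(1/(4\ell)-o(1))}=o(j).$$
Steps 2–4 of Section B.3 then apply unchanged.

For the upper bound, choose an interior point $x$ with $\mathcal E(x,q(x))\le1+\varepsilon/2$. In Step 4 of Section B.4, replace the sum over translates by the signed sum over reflected copies. The same estimates apply. ∎

### C.3 Proof of Corollary 4.1

Write $\mu_1(\lambda)$ to show the dependence on the weight. Put $s=(n/\log n)^{4/d}$ and $Z=K^4/s$. The hypothesis gives $Z\to\infty$.

Testing with a Fourier mode of nearly maximal frequency, and with $v=1$, gives
$$\mu_P\ge\max\{(1-o(1))K^4,\lambda\}.$$
Comparing the forms gives $\mu_1(\lambda)\le\max(1,\lambda/K^4)\,\mu_1(K^4)$. Therefore
$$\kappa_{\rm opt}\ge(1-o(1))\,K^4/\mu_1(K^4).\tag{C.2}$$

*Part 1.* Along subsequences, either $n=o(P)$ or $n\ge cP$. In the first case, some nonzero polynomial with frequencies at most $Cn^{1/d}$ vanishes at all labels. Hence $\mu_1\le Cn^{4/d}=o(K^4)$.

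In the second case, $\lambda=K^4$ gives $\lambda_{\rm eff}\asymp K^4\gg s$. Theorem 3.3 then gives $\mu_1(K^4)\sim\Gamma_ds=o(K^4)$. In both cases (C.2) applies.

*Part 2.* Theorem 3.3 and (C.2) give $\kappa_{\rm opt}\ge(1-o(1))Z/\Gamma_d$.

For the converse, take $\lambda=sZ^{1/8}$, so that $\mu_1\sim\Gamma_ds$. Every $v\in\mathcal V_K$ is reproduced by convolution with a Schwartz kernel $\varrho_K$ at scale $1/K$. Hence $v^2\le C|\varrho_K|*v^2$.

Since $n/K^d=o(\log n)$, with high probability every ball of radius $1/K$ contains at most $C\log n$ labels. It follows that
$$\frac\lambda n\sum_iv(x_i)^2\le C\lambda\,\frac{K^d\log n}{n}\,\|v\|^2=CsZ^{1/8+d/4}\|v\|^2\le CK^4Z^{-1/8}\|v\|^2 .$$
Thus $\mu_P\sim K^4$ and $\kappa\sim Z/\Gamma_d$. Finally, substitute $K^4\sim(2\pi)^4(P/\omega_d)^{4/d}$.

*Part 3.* Here $g\sim\frac d{d-4}PK^{-4}$. At $\lambda=K^4$ this gives $\lambda_{\rm eff}\sim\frac{d-4}{d}\frac nPK^4$. The assumed range of $n$ implies $1\ll\lambda_{\rm eff}\ll s$. By Theorem 3.3 and Proposition 3.2, $\mu_1(K^4)\sim\lambda_{\rm eff}$, and (C.2) gives the claim. ∎
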